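# Sharp Limits for Prediction-Powered Inference from Marginal Conformal Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction-powered inference builds confidence intervals from a calibrated set predictor, so that properties of the calibration, such as privacy, carry over to the inference. Its intervals involve the predictor's realized miscoverage, whereas the usual conformal guarantee controls only the expected miscoverage. We determine what can be inferred from that marginal guarantee alone. We study one-sided level-$\alpha$ bounds for a bounded mean, when the covariate law is known and $m$ labelled points are reached only through $k$ black-box calibrations on disjoint folds. For fixed $k$, the best limiting bound is an averaged conditional value-at-risk with tail mass $\alpha^{1/k}$. For $k\sim\kappa\sqrt m$ and positive residual variance, we find the exact asymptotic power envelope. It has a sharp threshold: semiparametric efficiency is possible if and only if $\kappa$ reaches an explicit constant, and ordinary split conformal prediction then suffices. With an $\epsilon$-differentially private calibrator, $1/m\le\epsilon\le1$ and $\alpha\le1/8$, the optimal rate is $m^{-1/2}+(m\epsilon)^{-2/3}$. Direct private access to the data gives $m^{-1/2}+(m\epsilon)^{-1}$.

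## 1 Introduction

Labels are often scarce while covariates and predictions are plentiful. Prediction-powered inference (Angelopoulos et al., 2023) combines these sources into valid confidence intervals. Csillag et al. (2025) proposed to route the labelled data through a conformal set predictor $C$. For $\phi\in[0,1]$ and unlimited unlabelled data, their upper bound on $\mathbb E[\phi(Y)]$ is

$$\mathbb E[\sup\phi(C(X))]+\mathrm{Err}(C),\qquad \mathrm{Err}(C)=\mathbb P[Y\notin C(X)\mid C].\tag{1}$$

The appeal is modularity: a private or robust conformal method can be plugged in without a new analysis.

Two obstacles remain. The two-sided interval does not shrink to a point when labels are noisy. Also, $\mathrm{Err}(C)$ is not observed. A conformal method run at level $\gamma$ promises $\mathbb E[\mathrm{Err}(C)]\le\gamma$, and putting $\gamma$ into (1) can give a bound that fails with probability above $1/e$ (Section 3.1).

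In this paper we ask how well any modular procedure can do. The procedure may choose its scores and levels adaptively, and it may run the conformal method on $k$ disjoint folds of the $m$ labelled points. It must be valid for every conformal method with marginal coverage. Both obstacles can then be removed, at a price that we compute.

**Our contributions.** The following results concern a bounded mean and a known covariate law.

- For fixed $k$, the smallest attainable limit of an upper bound is the conditional value-at-risk of $\phi$ given $X$, with tail mass $\alpha^{1/k}$, averaged over $X$ (Theorem 2.3). We also find the largest evidence that an e-value can collect from $k$ calibrations (Proposition 2.6).
- For $k\sim\kappa\sqrt m$ and residual standard deviation $\sigma>0$, we find the exact asymptotic power envelope (Theorem 2.4). Efficiency is possible exactly when
$$\kappa\ \ge\ \frac{\Phi'(\Phi^{-1}(1-\alpha))}{\alpha}\cdot\frac D\sigma,$$
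where $\Phi$ is the normal distribution function and $D$ is the largest downward residual (Corollary 2.5). The attaining procedure is valid at every sample size. Its efficiency requires the true regression function and $D$.
- For $1/m\le\epsilon\le1$ and $\alpha\le1/8$, inheriting $\epsilon$-differential privacy from the calibrator has optimal rate $m^{-1/2}+(m\epsilon)^{-2/3}$ (Theorem 3.1). This is polynomially worse than direct private inference when $\epsilon=m^{-p}$ with $1/4<p<1$.

The lower bounds do not restrict an analyst who knows more about the calibrator, such as a high-probability bound on $\mathrm{Err}(C)$. They measure the cost of not knowing more.

### 1.1 Related work

**Prediction-powered inference.** Efficiency with direct access to labelled data is well studied; see Lee & Kim (2026) and van der Laan & van der Laan (2026). Csillag et al. (2025) introduced the conformal route and proved validity in terms of the true $\mathrm{Err}(C)$. Our results do not contradict those statements. We know of no earlier lower bound covering all procedures built on marginal coverage, nor of an efficient procedure of this kind.

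**Marginal and calibration-conditional coverage.** The miscoverage of split conformal prediction concentrates (Vovk, 2012), but that of full conformal prediction and jackknife+ need not (Bian & Barber, 2023). The closest work to our setting is that of Guille-Escuret & Ndiaye (2024). They tune a voting rule for regression parameters against the worst law of $\mathrm{Err}(C)$, using one black-box calibration. We optimize over the procedure as well, and allow many calibrations. Repeating a procedure on fresh data to raise its confidence is classical (Haussler et al., 1991).

**Efficient finite-sample bounds for means.** Such bounds go back to Romano & Wolf (2000). Recent work includes Austern & Mackey (2022), whose use of Gaussian couplings we follow, Ming et al. (2026), Zhu & Duchi (2026), and Ramdas & Martinez-Taboada (2026). The Gaussian-efficiency results we know there concern regimes in which the endpoint of the support is asymptotically negligible. Our $k$ calibration outputs lie about $\sqrt k$ standard deviations from their endpoint. It therefore matters to first order, and this produces the threshold.

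**Borrowed tools.** Dividing a weight by a uniform variable comes from priority sampling (Duffield et al., 2007). Mixing a set predictor with trivial sets appears in Barber et al. (2021). We use the variational formula of Rockafellar & Uryasev (2002), whose conditional form is familiar in sensitivity analysis (Dorn et al., 2021). The privacy lower bound uses a likelihood-ratio estimate of the kind given by Karwa & Vadhan (2018). The private calibrator combines conformal e-prediction (Vovk, 2025) with the multiplicative Laplace noise of Csillag & Mesquita (2025).

## 2 Method

We first treat a fixed number of calibrations, then let that number grow, and finally turn to e-values. Complete proofs are in Appendix A.

Let $(X,Y)\sim P$ take values in a standard Borel space. Let $\phi=\phi(X,Y)\in[0,1]$ and $\theta=\theta(P)=\mathbb E[\phi]$. Write

$$f(X)=\mathbb E[\phi\mid X],\qquad \rho=\phi-f(X),\qquad \sigma^2=\mathbb E[\rho^2],\qquad D=\operatorname{ess\,sup}(-\rho).$$

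Fix $\alpha\in(0,1)$ and let $z(p)=\Phi^{-1}(1-p)$.

A *score* is a real function $c(x,y,v)$, where $v\in(0,1]$ allows randomization. A threshold $T\in[-\infty,\infty]$ defines the prediction set $\{y:c(x,y,v)\le T\}$. Its miscoverage is $\mathrm{Err}_P(T)=\mathbb P[c(X,Y,V)>T\mid T]$, for a fresh $(X,Y)\sim P$ and an independent uniform $V$.

A **calibrator** $\mathcal A$ is a randomized algorithm. It receives a fold of labelled points and a *query*, which is a finite list of scores $c_l$ and levels $\gamma_l$. It returns thresholds $T_l$ such that

$$\mathbb E[\mathrm{Err}_P(T_l)]\le\gamma_l\tag{2}$$

for every query, fold size and $P$, whenever the fold is i.i.d. from $P$. Split conformal prediction is an example. On a fold of size $b$, it draws fresh uniforms for each entry of the list and returns the $\lceil(1-\gamma_l)(b+1)\rceil$-th smallest score, or $+\infty$ if this rank exceeds $b$.

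An **$(m,k)$-reduction** is a randomized procedure that is given the covariate law $P_X$. In each of at most $k$ rounds it chooses a query and a fold size, possibly using earlier answers. It receives the output of a fresh run of $\mathcal A$ on a fresh fold. The fold sizes sum to at most $m$. It finally outputs $\widehat U$, and it is **valid** if

$$\mathbb P_{P,\mathcal A}[\widehat U<\theta(P)]\le\alpha\qquad\text{for every }P\text{ and every calibrator }\mathcal A.$$

Two-sided intervals follow by treating $\phi$ and $1-\phi$ on the same folds at level $\alpha/2$. Knowing $P_X$ only strengthens our lower bounds. Our constructions use it through a single mean $\mathbb E[g(X)]$, which can be replaced by a confidence bound from unlabelled data at the cost of a union bound.

### 2.1 Warmup: a fixed number of calibrations

The lower bounds rest on one fact: marginal coverage lets a calibrator imitate, with some probability, its behaviour under a different law.

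**Lemma 2.1.** *Let $\mathcal A$ be a calibrator, $\beta\in(0,1]$, and $Q,\widetilde P$ laws with $\beta Q\le\widetilde P$. There is a calibrator $\mathcal A'$ that tosses an independent coin of bias $\beta$ and, on heads, answers a fold from $Q$ with exactly the law with which $\mathcal A$ answers a fold from $\widetilde P$. It is $\epsilon$-differentially private if $\mathcal A$ is. Consequently, every nonnegative output $F$ of an $(m,k)$-reduction that is given $Q_X$ satisfies*

$$\mathbb E_{Q,\mathcal A'}[F]\ \ge\ \beta^k\,\mathbb E_{\widetilde P,\mathcal A}[F].$$

*Proof sketch.* Write $\widetilde P=\beta Q+(1-\beta)R$. Replace each point, with probability $1-\beta$, by a draw from $R$, and run $\mathcal A$. This inflates the miscoverage bound by a factor $1/\beta$. Returning a trivial set on tails compensates for it. ∎

The calibrator $\mathcal A'$ satisfies (2) for all laws, not only for $Q$. The proof also shows that it retains any distribution-free upper bound on the marginal coverage of $\mathcal A$.

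In the other direction, coverage can be made to measure a mean. Given $h(x,y)\in[0,1]$, submit $L$ copies of the score $h(x,y)/v$ at level $\gamma$, and compute

$$W=\frac1{\gamma L}\sum_{l=1}^L\frac1{\max\{T_l,1\}}.\tag{3}$$

Unless stated otherwise, we take $\gamma=1/(b+1)$ and $L=b^2$ on a fold of size $b$.

**Lemma 2.2.** *Let $\mu=\mathbb E[h]$.*

*(i) For every calibrator and all $\gamma,L$, we have $\mu\,\mathbb E[W]\le1$.*

*(ii) With split conformal prediction, $W=b+1$ if $\mu=0$. If $\mu>0$ and $\bar h$ is the average of $h$ over the fold, then*

$$\mathbb E[W]=\frac{1-(1-\mu)^{b+1}}{\mu},\qquad \Bigl\|W-\frac1\mu+\frac{\bar h-\mu}{\mu^2}\Bigr\|_{L^4}=O(1/b).$$

For any $g$ we have $\theta\le\mathbb E[g(X)]+\mathbb E[(\phi-g(X))_+]$. This suggests a procedure:

1. Choose a predictor $g(x)\in[0,1]$ and set $h=(\phi-g)_+$.
2. Compute $W_1,\dots,W_k$ by (3) on $k$ folds of size $\lfloor m/k\rfloor$.
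3. Output
$$\widehat U=\mathbb E[g(X)]+(\alpha W_1\cdots W_k)^{-1/k}.\tag{4}$$

For $\beta\in(0,1)$, define the averaged conditional value-at-risk

$$\bar\theta_\beta=\min_{0\le g\le1}\ \mathbb E\bigl[g(X)+\beta^{-1}(\phi-g(X))_+\bigr].$$

The minimum is attained at a conditional $(1-\beta)$-quantile $g_\beta$ of $\phi$ given $X$.

**Theorem 2.3.**

*(i) Every valid $(m,k)$-reduction, run with any calibrator, satisfies*
$$\mathbb P[\widehat U<\bar\theta_\beta]\le\alpha\beta^{-k}\qquad\text{for all }P\text{ and }\beta\in(0,1).$$
*Hence, for fixed $k$ and $\theta'<\bar\theta_{\alpha^{1/k}}$, the probability that $\widehat U\le\theta'$ stays bounded away from one, uniformly in $m$.*

*(ii) The reduction (4) is valid. With split conformal prediction, fixed $k$ and $g=g_{\alpha^{1/k}}$, it converges in probability to $\bar\theta_{\alpha^{1/k}}$ as $m\to\infty$.*

With one calibration, the best limiting bound on the mean is thus at least the average conditional $(1-\alpha)$-quantile of a single outcome. Enlarging the fold does not help, while dividing it into more folds does.

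### 2.2 Efficient inference and its threshold

When $k$ has order $\sqrt m$, the loss in Theorem 2.3 becomes comparable with sampling error. For $s>0$ and real $d$, define

$$u_\kappa(s,d)=\sup_{0\le a<\log(1/\alpha)}\Bigl\{\frac{ad}{\kappa}+s\,z(\alpha e^a)\Bigr\}.$$

Here $e^{-a}$ plays the role of the probability that all $k$ coins in Lemma 2.1 land heads. Call $(g,s)$ *feasible at $P$* if $g$ is bounded, $g(X)\le\phi$ almost surely, and $s\ge\mathrm{sd}(\phi-g(X))$. Set

$$\Gamma_\kappa(\delta)=\sup_{(g,s)\text{ feasible}}\frac{\delta-u_\kappa(s,\mathbb E[\phi-g(X)])}{s}.$$

**Theorem 2.4.** *Fix $P$ with $\sigma>0$, and let $k_m/\sqrt m\to\kappa\in(0,\infty)$.*

*(i) For any valid $(m,k_m)$-reductions, any calibrators and any $\delta>0$,*
$$\limsup_{m\to\infty}\ \mathbb P\bigl[\widehat U<\theta+\delta/\sqrt m\bigr]\le\Phi(\Gamma_\kappa(\delta)).$$

*(ii) For every feasible $(g,s)$ there are valid $(m,k_m)$-reductions that, with split conformal prediction, satisfy*
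$$\sqrt m(\widehat U-\theta)\ \Rightarrow\ N\bigl(u_\kappa(s,\mathbb E[\phi-g(X)]),\,s^2\bigr)\quad\text{under }P.$$

*Thus $\Phi(\Gamma_\kappa(\delta))$ is the exact asymptotic power envelope at each $\delta>0$.*

*Proof sketch.* A calibrator can hide part of a shift in the mean within sampling noise, and the rest through Lemma 2.1. Optimizing this division is a convex problem, whose dual variables are $(g,s)$. For (ii), we check that all the $W_j$ lie in a narrow window. We then take the worst Gaussian bound over the unknown probability $e^{-a}$ of passing that check. ∎

The choice of $g$ balances two goals. Making $\phi-g(X)$ small limits what the calibrator can hide, while making it nearly constant limits the sampling error.

Call a sequence of bounds *efficient at $P$* if $\sqrt m(\widehat U-\theta)\Rightarrow N(\sigma z(\alpha),\sigma^2)$. This is the limit of the usual prediction-powered bound with direct access to the labels and the ideal predictor $f$.

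**Corollary 2.5.** *Let $\sigma>0$. There exist valid $(m,k_m)$-reductions and a calibrator with which they are efficient at $P$ if and only if*

$$\liminf_{m\to\infty}\frac{k_m}{\sqrt m}\ \ge\ \kappa^\star:=\frac{\Phi'(z(\alpha))}{\alpha}\cdot\frac D\sigma.$$

*In that case, split conformal prediction and $g=f-D$ suffice.*

The first-order cost of modularity therefore vanishes completely at a finite value of $\kappa$.

**Remark.** Our validity proofs use only that the answers are i.i.d. across folds and satisfy (2) under the target law. They also apply to contaminated, censored or shifted folds, provided the conformal method retains (2) for our scores. The efficiency claims concern clean folds. The construction in Theorem 2.4(ii) has slowly vanishing corrections and is not tuned for practical sample sizes.

### 2.3 Inference with e-values

Let $H_0$ be any set of laws. A nonnegative output $\mathcal E$ of a reduction is an *e-value* if $\mathbb E_{Q,\mathcal A}[\mathcal E]\le1$ for all $Q\in H_0$ and all calibrators. With $\sup\emptyset=0$, define

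$$\beta^\star=\sup\{\beta\in(0,1]:\ \beta Q\le P\text{ for some }Q\in H_0\text{ with }Q_X=P_X\}.$$

**Proposition 2.6.**

*(i) Every e-value produced by an $(m,k)$-reduction satisfies $\mathbb E_{P,\mathcal A}[\mathcal E]\le(\beta^\star)^{-k}$ for every calibrator.*

*(ii) Let $H_0=\{Q:\theta(Q)\ge\theta_0\}$, and fix $k$ and $\beta\in(\beta^\star,1)$. There are such e-values for which, with split conformal prediction, $\mathbb P[\mathcal E\ge\beta^{-k}]\to1$ as $m\to\infty$.*

A reduction can simulate an unlabelled stream of any length. So when $\beta^\star>0$, an off-line e-value built on finitely many black-box calibrations has bounded expectation, however much unlabelled data it sees. In this case, the growth per unlabelled sample in Proposition 2.9 of Csillag et al. (2025) cannot be recovered from marginal coverage.

## 3 Case Studies

### 3.1 Comparison with conformal imputation

We first check that the nominal level cannot replace $\mathrm{Err}(C)$ in (1). Let $\phi=Y\sim\mathrm{Bernoulli}(p)$, and run split conformal prediction with score $y$ and $\gamma=1/(m+1)$. With probability $(1-p)^m$ the set is $\{0\}$ and the plug-in bound equals $\gamma$. For $p$ slightly above $\gamma$, the bound is then wrong, and this probability exceeds $1/e$.

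By Markov's inequality, using $\gamma/\alpha$ instead gives a valid $(m,1)$-reduction. For binary labels,

$$\bar\theta_\beta=\mathbb E[\min\{1,f(X)/\beta\}].$$

Take $C(x)=\{0\}$ when $f(x)\le\alpha$, and $C(x)=\{0,1\}$ otherwise. Then $\mathbb E[\sup C(X)]+\mathrm{Err}(C)/\alpha=\bar\theta_\alpha$. So for binary labels, formula (1) with its penalty multiplied by $1/\alpha$, optimized over $C$, is exactly the one-calibration limit.

For a numerical example, let $f(X)$ equal $0.1$ or $0.9$ with equal probability. Then $\theta=0.5$ and the best classifier is 90% accurate. At $\alpha=0.025$, Theorem 2.3 gives:

| Calibrations $k$ | 1 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Best limiting upper bound | 1 | 0.816 | 0.572 | 0.519 | 0.502 |

The limit with one calibration is trivial. Since $D=0.9$ and $\sigma=0.3$, efficiency begins at $k\approx7.0\sqrt m$.

### 3.2 Inheriting differential privacy

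A calibrator is $\epsilon$-differentially private if replacing one point of its fold changes the probability of any output event by a factor of at most $e^\epsilon$. Since the folds are disjoint, every reduction run with it is also $\epsilon$-differentially private.

**Theorem 3.1.** *Let $\alpha\le1/8$ and $1/m\le\epsilon\le1$.*

*(i) Suppose that a reduction uses $m$ labelled points in any number of disjoint folds, and is valid for all $\epsilon$-differentially private calibrators. With any such calibrator and any $P$,*
$$\mathbb P\Bigl[\widehat U-\theta\ge\sigma^2\max\{m^{-1/2},(4m\epsilon)^{-2/3}\}\Bigr]\ge\frac12.$$

*(ii) There are a valid reduction and an $\epsilon$-differentially private calibrator such that, for all $P$,*
$$\mathbb E[(\widehat U-\theta)_+]\le C_\alpha\bigl(m^{-1/2}+(m\epsilon)^{-2/3}\bigr),$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof sketch.* With $k$ equal folds, Lemma 2.1 hides a shift of order $1/k$. Privacy adds noise of order $k/(m\epsilon)$ to each answer, which averages to $\sqrt k/(m\epsilon)$. These balance at $k=(m\epsilon)^{2/3}$. For adaptive fold sizes, we apply Lemma 2.1 to the large folds and privacy to the small ones. ∎

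Adding Laplace noise directly to the sample mean gives the rate $m^{-1/2}+(m\epsilon)^{-1}$. Direct inference thus keeps the root-$m$ rate down to $\epsilon\asymp m^{-1/2}$, while inherited privacy keeps it only down to $\epsilon\asymp m^{-1/4}$. No improvement in private conformal prediction can close this gap as long as the analysis uses only marginal coverage on disjoint folds.

## 4 Conclusion

Marginal conformal coverage is enough for efficient prediction-powered inference on a bounded mean, but only with about $\kappa^\star\sqrt m$ independent calibrations. We computed the exact loss for fixed $k$ and for $k$ of order $\sqrt m$, and the optimal rate under inherited privacy. Our scores depend on the estimand, so they give up the post-hoc reuse of a calibration that conformal imputation allows. Separate runs on overlapping folds, and online calibrators that keep state, lie outside our model.

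## A Theorems and Proofs

### A.1 Proof of Lemma 2.1

If $\beta=1$, take $\mathcal A'=\mathcal A$. Otherwise $R=(\widetilde P-\beta Q)/(1-\beta)$ is a probability law. Define $\mathcal A'$ as follows.

1. Independently replace each point of the fold, with probability $1-\beta$, by a draw from $R$.
2. Run $\mathcal A$ on the result, obtaining thresholds $T_l$.
3. With probability $\beta$, return these thresholds. Otherwise, for each $l$, return $-\infty$ with probability $\mathrm{Err}_R(T_l)$ and $+\infty$ with the remaining probability.

Suppose the fold is i.i.d. from an arbitrary law $Q'$. The input of $\mathcal A$ is then i.i.d. from $Q''=\beta Q'+(1-\beta)R$. The marginal miscoverage of $\mathcal A'$ equals

$$\mathbb E\bigl[\beta\,\mathrm{Err}_{Q'}(T_l)+(1-\beta)\mathrm{Err}_R(T_l)\bigr]=\mathbb E[\mathrm{Err}_{Q''}(T_l)]\le\gamma_l.$$

So $\mathcal A'$ is a calibrator. When $Q'=Q$ we have $Q''=\widetilde P$, which gives the imitation property.

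Given its randomness, step 1 maps neighbouring folds to equal or neighbouring folds. Step 3 is post-processing. Hence privacy is preserved.

Finally, toss $k$ coins in advance. With probability $\beta^k$ all land heads, and given this event the interaction has its law under $(\widetilde P,\mathcal A)$. Since $F\ge0$, the inequality follows. ∎

### A.2 Proof of Lemma 2.2

(i) For $T\ge1$ we have $\mathrm{Err}_P(T)=\mathbb P[V<h/T]=\mu/T$. For $T<1$, monotonicity gives $\mathrm{Err}_P(T)\ge\mu$. Thus $\mu/\max\{T,1\}\le\mathrm{Err}_P(T)$, and (2) gives the claim.

(ii) At level $1/(b+1)$, the threshold is $T_l=\max_i h_i/V_{il}$. If $\mu=0$, then $T_l=0$ and $W=b+1$.

Let $\mu>0$, $B_l=1/\max\{T_l,1\}$ and $S=\sum_i h_i$. Given the fold, the $B_l$ are i.i.d., and for $0\le v<1$,

$$(1-v)^S\ \le\ \mathbb P[B_l>v\mid\text{fold}]=\prod_{i=1}^b(1-vh_i)\ \le\ e^{-vS}.\tag{5}$$

The product has expectation $(1-v\mu)^b$. Integrating over $v$ gives the formula for $\mathbb E[W]$. Integrating (5) also gives

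$$\frac{b+1}{S+1}\le\Lambda:=\mathbb E[W\mid\text{fold}]\le\frac{b+1}S,\qquad \mathbb E[B_l^4\mid\text{fold}]\le\frac{24}{S^4}.$$

On the event $\{S\ge b\mu/2\}$, it follows that

$$\Lambda=\frac1\mu-\frac{\bar h-\mu}{\mu^2}+O\bigl((\bar h-\mu)^2+1/b\bigr).$$

On the same event, $(b+1)B_l$ has bounded conditional fourth moment, so $\mathbb E[(W-\Lambda)^4\mid\text{fold}]=O(L^{-2})=O(b^{-4})$.

By Hoeffding's inequality, $\|(\bar h-\mu)^2\|_{L^4}=O(1/b)$, and the complementary event has probability at most $e^{-b\mu^2/2}$. Since $0\le W\le b+1$ always, that event contributes negligibly. ∎

### A.3 Proof of Theorem 2.3

Choose $\pi(X)\in[0,1]$ so that

$$w=\beta^{-1}\bigl(\mathbf 1\{\phi>g_\beta(X)\}+\pi(X)\mathbf 1\{\phi=g_\beta(X)\}\bigr)$$

has $\mathbb E[w\mid X]=1$. This is possible by the definition of a quantile. The law $Q_\beta=wP$ has covariate law $P_X$ and satisfies $\beta Q_\beta\le P$. For every $g$,

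$$\theta(Q_\beta)=\mathbb E[g]+\mathbb E[w(\phi-g)]\le\mathbb E[g]+\beta^{-1}\mathbb E[(\phi-g)_+],$$

with equality at $g_\beta$. Hence $\theta(Q_\beta)=\bar\theta_\beta$.

(i) Apply Lemma 2.1 with $Q=Q_\beta$, $\widetilde P=P$ and $F=\mathbf 1\{\widehat U<\bar\theta_\beta\}$. Validity under $(Q_\beta,\mathcal A')$ gives $\alpha\ge\beta^k\,\mathbb P[\widehat U<\bar\theta_\beta]$.

As an infimum of affine functions of $1/\beta$ with slopes in $[0,1]$, $\bar\theta_\beta$ is continuous. So if $\theta'<\bar\theta_{\alpha^{1/k}}$, some $\beta>\alpha^{1/k}$ has $\theta'<\bar\theta_\beta$. For this $\beta$ we have $\alpha\beta^{-k}<1$.

(ii) Let $\mu=\mathbb E[h]$. Since $\theta\le\mathbb E[g]+\mu$, the event $\widehat U<\theta$ implies $\prod_j(\mu W_j)>1/\alpha$. The factors are independent with means at most one, so Markov's inequality gives validity.

With split conformal prediction, $1/W_j\to\mu$ in probability by Lemma 2.2. Therefore $\widehat U\to\mathbb E[g]+\alpha^{-1/k}\mu$, which equals $\bar\theta_{\alpha^{1/k}}$ for the stated $g$. ∎

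### A.4 Proof of Theorem 2.4(i)

Norms in this proof are in $L^2(P)$. Let $\mathcal K$ be the convex set of pairs $(q,r)$ of bounded functions of $(X,Y)$ with

$$\mathbb E[q\mid X]=0,\qquad \mathbb E[q\rho]\ge\delta,\qquad r\ge0,\qquad \kappa\,\mathbb E[r]<\log(1/\alpha).$$

It contains $(\delta\rho/\sigma^2,0)$.

**Step 1: a bound for each pair.** Fix $(q,r)\in\mathcal K$, and let $a=\kappa\,\mathbb E[r]$ and $\ell=q+r-\mathbb E[r]$. For large $m$, set

$$Q_m=\Bigl(1+\frac q{\sqrt m}\Bigr)P,\qquad \beta_m=1-\frac{\mathbb E[r]}{\sqrt m},\qquad \widetilde P_m=\beta_mQ_m+\frac r{\sqrt m}P.$$

Both measures are probability laws. The law $Q_m$ has covariate law $P_X$ and $\theta(Q_m)\ge\theta+\delta/\sqrt m$. Also $\beta_m^{k_m}\to e^{-a}$.

Give the reduction $P_X$, and regard $\{\widehat U<\theta+\delta/\sqrt m\}$ as a randomized test on $m$ labelled points. By Lemma 2.1 and validity, its probability under $\widetilde P_m^{\otimes m}$ is at most $\alpha e^a+o(1)$.

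We have $d\widetilde P_m/dP=1+\ell_m/\sqrt m$, with $\ell_m\to\ell$ uniformly. So under $P$, the log-likelihood ratio of the two product laws converges to $N(-\|\ell\|^2/2,\|\ell\|^2)$. The asymptotic Neyman–Pearson bound (van der Vaart, 1998, Chapter 15) now gives

$$\limsup_m\ \mathbb P\bigl[\widehat U<\theta+\delta/\sqrt m\bigr]\le\Phi\Bigl(\|q+r-\mathbb E[r]\|-z(\alpha e^{\kappa\mathbb E[r]})\Bigr).\tag{6}$$

If $\ell=0$, the product laws merge in total variation, and (6) still holds.

**Step 2: duality.** Let $I$ be the infimum over $\mathcal K$ of the argument of $\Phi$ in (6). It is finite, since $I\ge-z(\alpha)$. It remains to show $I\le\Gamma_\kappa(\delta)$.

The derivative of $a\mapsto z(\alpha e^a)$ is

$$-\frac{1-\Phi(z)}{\Phi'(z)},\qquad z=z(\alpha e^a).\tag{7}$$

The Mills ratio $(1-\Phi)/\Phi'$ is decreasing, and $z$ decreases with $a$. So $a\mapsto z(\alpha e^a)$ is concave.

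Let $\mathcal B$ be the unit ball of the mean-zero functions in $L^2(P)$, which is convex and weakly compact. Then $I=\inf_{\mathcal K}\max_{\psi\in\mathcal B}\mathcal L$, where

$$\mathcal L(\psi;q,r)=\mathbb E[\psi q]+\mathbb E[\psi r]-z(\alpha e^{\kappa\mathbb E[r]}).$$

This function is affine and weakly continuous in $\psi$, and convex in $(q,r)$. Under these conditions the minimax theorem of Fan (1953) exchanges the infimum and the maximum. Hence some $\psi\in\mathcal B$ has $I=\inf_{\mathcal K}\mathcal L(\psi;\cdot)$. This infimum separates in $q$ and $r$.

Let $\mathcal H=\{q\in L^2:\mathbb E[q\mid X]=0,\ \mathbb E[q\rho]=0\}$. Any bounded element of $\mathcal H$ can be added to $q$ without leaving $\mathcal K$. Since $I$ is finite, $\psi$ is orthogonal to all such elements. They are dense in $\mathcal H$, because the projection onto $\mathcal H$ preserves boundedness. Therefore

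$$\psi=\lambda\rho+(\text{a function of }X).$$

Taking $q$ to be a large multiple of $\rho$ shows that $\lambda\ge0$. Thus $\inf_q\mathbb E[\psi q]=\lambda\delta$.

For $a>0$, the infimum of $\mathbb E[\psi r]$ over bounded $r\ge0$ with mean $a/\kappa$ is $(a/\kappa)\operatorname{ess\,inf}\psi$. So $d=-\operatorname{ess\,inf}\psi$ is finite, and

$$I=\lambda\delta-u_\kappa(1,d).$$

If $\lambda=0$, then $I\le-z(\alpha)$. Taking $g=0$ and $s\to\infty$ shows that $\Gamma_\kappa(\delta)\ge-z(\alpha)$, as required.

If $\lambda>0$, write $(\psi+d)/\lambda=\phi-g(X)$ with $g\in L^2$, and let $s=1/\lambda$. Then $g(X)\le\phi$, $\mathbb E[\phi-g]=d/\lambda$ and $\mathrm{sd}(\phi-g)\le s$. By homogeneity of $u_\kappa$,

$$I=\frac{\delta-u_\kappa(s,\mathbb E[\phi-g])}{s}.$$

Let $g_N$ be $g$ clipped to $[-N,1]$, and let $s_N=\max\{s,\mathrm{sd}(\phi-g_N)\}$. These pairs are feasible, $g_N\to g$ in $L^2$, and $s_N\to s$. The function $u_\kappa$ is finite and convex on $(0,\infty)\times\mathbb R$, hence continuous. So $I\le\Gamma_\kappa(\delta)$. ∎

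### A.5 Proof of Theorem 2.4(ii)

We first construct a lower confidence bound for a nonnegative mean.

**Lemma A.1.** *Let $K\ge1$, let $W_0,\dots,W_K$ be i.i.d. and nonnegative with finite mean $\nu$, and let $\xi\sim N(0,1)$ be independent of them. Fix $\omega\ge0$ and $0<t<\alpha/5$. Put*

$$\alpha'=\alpha-5t,\quad z_a=z(\alpha'e^a),\quad \overline W=\frac1K\sum_{j=1}^KW_j,\quad \hat s^2=\omega^2+\sum_{j=1}^K(W_j-\overline W)^2.$$

*If $|W_j-W_0|>t^2$ for some $j$, set $\hat\nu=0$. Otherwise set*

$$\hat\nu=\inf_{0\le a<\log(1/\alpha')}e^{-a/K}\Bigl(\overline W+\frac{\omega\xi-z_a\hat s-(1+|z_a|)t}{K}\Bigr).$$

*Then $\mathbb P[\hat\nu>\nu]\le\alpha$.*

*Proof.* Condition on $W_0$, and let $J=[W_0-t^2,W_0+t^2]$. An error requires the event $A=\{W_1,\dots,W_K\in J\}$. If $\mathbb P[A]\le\alpha'$, we are done. Otherwise write $\mathbb P[A]=e^{-a}$, with $0\le a<\log(1/\alpha')$.

Given $A$, the variables $W_1,\dots,W_K$ are i.i.d. in $J$, with mean $\nu_J$ and variance $\sigma_J^2\le t^4$. Nonnegativity gives $\nu\ge\mathbb P[W_1\in J]\,\nu_J=e^{-a/K}\nu_J$. So an error implies

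$$G:=\sum_{j=1}^K(W_j-\nu_J)+\omega\xi\ >\ z_a\hat s+(1+|z_a|)t.\tag{8}$$

Work conditionally on $A$, and let $s_J^2=K\sigma_J^2+\omega^2$. We need two estimates, both trivial if $\sigma_J=0$.

First, Goldstein (2010) shows that a sum of i.i.d. centred variables $\zeta_j$ is within 1-Wasserstein distance $\mathbb E|\zeta_1|^3/\mathbb E[\zeta_1^2]$ of the centred normal law with the same variance. Here this distance is at most $2t^2$. Hence $G$ can be coupled to $G'\sim N(0,s_J^2)$ with $\mathbb E|G-G'|\le2t^2$.

Second,

$$\hat s^2-s_J^2=\sum_{j=1}^K\bigl((W_j-\nu_J)^2-\sigma_J^2\bigr)-K(\overline W-\nu_J)^2$$

has expected absolute value at most $2t^2\sigma_J\sqrt K+\sigma_J^2$. Dividing by $\hat s+s_J\ge\sigma_J\sqrt K$ gives $\mathbb E|\hat s-s_J|\le3t^2$.

If $|G-G'|\le t$ and $|\hat s-s_J|\le t$, then (8) implies $G'>z_as_J$. By Markov's inequality, (8) has conditional probability at most $\alpha'e^a+5t$. Multiplying by $e^{-a}$ gives at most $\alpha$. ∎

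**The reduction.** Let $H=1+\sup|g|$ and $h=(\phi-g)_+/H\in[0,1]$. Compute (3) on $k_m=K+1$ folds of size $b=\lfloor m/k_m\rfloor$. Apply Lemma A.1 with $t=m^{-1/32}$ and a constant $\omega$ chosen below. Output

$$\widehat U=\mathbb E[g(X)]+H/\hat\nu.$$

Output $1$ instead if $\hat\nu\le0$, or if $m$ is too small for these choices to be defined.

**Validity.** Under any law and calibrator, the $W_j$ are i.i.d., and their mean $\nu$ satisfies $\nu\,\mathbb E[h]\le1$. If $0<\hat\nu\le\nu$, then $\theta\le\mathbb E[g]+H\,\mathbb E[h]\le\widehat U$. So Lemma A.1 gives validity.

**The limit under $P$.** Let $\mu=\mathbb E[h]$. Feasibility gives $Hh=\phi-g$ almost surely, and $\sigma>0$ gives $\mu>0$ and $\mathrm{Var}(h)>0$. Since $K/b\to\kappa^2$, Lemma 2.2 gives

$$K(\nu-1/\mu)\to0,\qquad K\,\mathrm{Var}(W)\to\frac{\kappa^2\mathrm{Var}(h)}{\mu^4},\qquad \mathbb E[(W-\nu)^4]=O(b^{-2}).$$

The window check therefore fails with probability $O(Kb^{-2}t^{-8})=O(m^{-1/4})$. Let $s_0^2=\omega^2+\kappa^2\mathrm{Var}(h)/\mu^4$. Lyapunov's theorem and Chebyshev's inequality give

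$$G_m:=K(\overline W-1/\mu)+\omega\xi\Rightarrow N(0,s_0^2),\qquad \hat s\to s_0\text{ in probability}.$$

The range of $a$ is bounded, so $K(e^{-a/K}-1)=-a+O(1/K)$ uniformly. When the check passes, it follows that

$$K(\hat\nu-1/\mu)=G_m-\sup_a\bigl\{a/\mu+s_0z_a+(1+|z_a|)\,o_{\mathbb P}(1)\bigr\},$$

where the $o_{\mathbb P}(1)$ is uniform in $a$. The $z_a$ are bounded above, and since $s_0>0$, very negative $z_a$ do not affect the supremum. As $\alpha'\to\alpha$, the supremum converges in probability to $\sup_a\{a/\mu+s_0z(\alpha e^a)\}$.

Finally, $\widehat U-\theta=H(1/\hat\nu-\mu)$ with probability tending to one. With $M=H\mu^2/\kappa$, the delta method gives

$$\sqrt m(\widehat U-\theta)\Rightarrow N\bigl(u_\kappa(Ms_0,H\mu),\,M^2s_0^2\bigr).$$

Here $H\mu=\mathbb E[\phi-g]$ and $M^2s_0^2=\mathrm{Var}(\phi-g)+M^2\omega^2$. Choose $\omega$ so that $Ms_0=s$. ∎

### A.6 Proof of Corollary 2.5

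Suppose that $\liminf k_m/\sqrt m\ge\kappa^\star$. By using fewer folds, we may assume $k_m/\sqrt m\to\kappa^\star$. The pair $(f-D,\sigma)$ is feasible and has $\mathbb E[\phi-g]=D$. The function $a\mapsto aD/\kappa^\star+\sigma z(\alpha e^a)$ is concave, and by (7) its derivative at zero is

$$\frac D{\kappa^\star}-\frac{\sigma\alpha}{\Phi'(z(\alpha))}=0.$$

So $u_{\kappa^\star}(\sigma,D)=\sigma z(\alpha)$, and Theorem 2.4(ii) gives efficiency.

Otherwise, $k_m\le\kappa\sqrt m$ along a subsequence, for some $\kappa\in(0,\kappa^\star)$. The bound (6) holds along that subsequence. Choose $D'<D$ with $D'/(\kappa\sigma)>\alpha/\Phi'(z(\alpha))$. For small $a>0$, take

$$q=\frac{\delta\rho}{\sigma^2},\qquad r=\frac a\kappa\cdot\frac{\mathbf 1\{\rho<-D'\}}{\mathbb P[\rho<-D']}.$$

Then $\|q+r-\mathbb E[r]\|=\delta/\sigma+\mathbb E[\rho r]/\sigma+O(a^2)$, and $\mathbb E[\rho r]\le-aD'/\kappa$. The argument of $\Phi$ in (6) is therefore at most

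$$\frac\delta\sigma-z(\alpha)-a\Bigl(\frac{D'}{\kappa\sigma}-\frac\alpha{\Phi'(z(\alpha))}\Bigr)+O(a^2).$$

For small $a$ this is strictly below $\delta/\sigma-z(\alpha)$. Efficiency would make the probability in (6) converge to $\Phi(\delta/\sigma-z(\alpha))$, a contradiction. ∎

### A.7 Proof of Proposition 2.6

(i) If $Q\in H_0$, $Q_X=P_X$ and $\beta Q\le P$, Lemma 2.1 gives $1\ge\beta^k\,\mathbb E_{P,\mathcal A}[\mathcal E]$. Take the supremum over such $\beta$.

(ii) Since $\beta>\beta^\star$, the law $Q_\beta$ of Section A.3 is not in $H_0$. Thus $\bar\theta_\beta<\theta_0$. Take $g=g_\beta$ and $h=(\phi-g)_+$, compute (3) on $k$ equal folds, and set

$$\mathcal E=\prod_{j=1}^k(\theta_0-\mathbb E[g(X)])_+\,W_j.$$

Under any null law, $(\theta_0-\mathbb E[g])_+\le\mathbb E[h]$. So $\mathcal E$ is an e-value by Lemma 2.2(i). Under $P$, we have $\theta_0-\mathbb E[g]>\mathbb E[h]/\beta$, and $1/W_j\to\mathbb E[h]$ in probability. Each factor therefore exceeds $1/\beta$ with probability tending to one. ∎

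### A.8 Proof of Theorem 3.1

**Part (i).** For $0<\Delta\le1$, let $Q=(1+\Delta\rho)P$. Then

$$Q_X=P_X,\qquad \theta(Q)=\theta+\Delta\sigma^2,\qquad \mathrm{TV}(P,Q)\le\Delta/2,\qquad e^{-\Delta}Q\le P.$$

We show that $\mathbb P_{P,\mathcal A}[\widehat U<\theta(Q)]<1/2$ for each of the two values of $\Delta$ in the statement.

First take $\Delta=m^{-1/2}$. Then $\mathrm{KL}(Q^{\otimes m}\|P^{\otimes m})\le m\Delta^2\sigma^2\le1/4$. By validity and Pinsker's inequality, the probability is at most $1/8+\sqrt{1/8}<1/2$.

Now take $\Delta=(4m\epsilon)^{-2/3}$, and let $b^\star=1/(\epsilon\sqrt\Delta)$. Call a fold *large* if its size exceeds $b^\star$, and *small* otherwise. Let $\mathbb Q$ be the law of the interaction when $\mathcal A$ receives large folds from $P$ and small folds from $Q$.

Consider the calibrator that runs $\mathcal A$ on small folds and the calibrator of Lemma 2.1, with $\beta=e^{-\Delta}$ and $\widetilde P=P$, on large folds. It is $\epsilon$-differentially private. Every interaction has at most $\lfloor m/b^\star\rfloor$ large folds, so we may toss that many coins in advance. Under $Q$, and given that all land heads, the interaction has law $\mathbb Q$. Validity gives

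$$\mathbb Q[\widehat U<\theta(Q)]\le\alpha e^{\Delta m/b^\star}=\alpha e^{1/4}.\tag{9}$$

We next compare $\mathbb Q$ with $\mathbb P_{P,\mathcal A}$. Fix a query, a fold size $b$ and an output event. Let $p(x,y)$ be the probability of that event when one specified point equals $(x,y)$ and the others have fixed independent laws. Privacy gives $\sup p\le e^\epsilon\inf p$. Since $\epsilon\le1$,

$$\Bigl|\int p\,d(Q-P)\Bigr|\le\frac\Delta2(e^\epsilon-1)\inf p\le\Delta\epsilon\inf p.$$

Changing the laws of the $b$ points one at a time shows that the output laws under $P$ and $Q$ have a log-likelihood ratio $\Xi$ with $|\Xi|\le b\Delta\epsilon$. Hoeffding's lemma, applied to $\mathbb E_P[e^{-\Xi}]=1$, bounds their Kullback–Leibler divergence by $(b\Delta\epsilon)^2/2$.

Only small folds contribute to the chain rule, and their sizes satisfy $\sum_jb_j^2\le mb^\star$ along every interaction. Therefore

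$$\mathrm{KL}(\mathbb P_{P,\mathcal A}\|\mathbb Q)\le\tfrac12mb^\star\Delta^2\epsilon^2=\tfrac18.$$

By (9) and Pinsker's inequality, the probability is at most $e^{1/4}/8+1/4<1/2$.

**Part (ii).** If $m\epsilon<64$, output $1$. Otherwise set

$$k=\bigl\lfloor\min\{\sqrt m,(m\epsilon)^{2/3}\}\bigr\rfloor,\qquad b=\lfloor m/k\rfloor,\qquad \eta=\frac1{b\epsilon}.$$

Then $b\ge m/(2k)\ge k/2$ and $\eta\le\min\{1/2,\,2/\sqrt k\}$. Let $h=(1+\phi)/2\in[1/2,1]$ and $\mu=\mathbb E[h]=(1+\theta)/2$.

The reduction computes (3) with $L=1$ and $\gamma=1/(2m)$ on $k$ folds of size $b$. It outputs

$$\widehat U=\min\{1,\,2\hat\mu-1\},\qquad \hat\mu=(\alpha W_1\cdots W_k)^{-1/k}.$$

It is valid by the argument of Section A.3.

On this query and fold size, the calibrator computes $S=\sum_ih_i$, draws a standard Laplace variable $\zeta$, and returns

$$T=\frac1{\gamma\widetilde W},\qquad \widetilde W=\frac{b+1}{S+1}(1-\eta^2)e^{\eta\zeta}.$$

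On other inputs it may follow any private calibrator, for instance the one that returns $+\infty$.

Replacing one point changes $\log(S+1)$ by at most $1/b$, so this calibrator is $\epsilon$-differentially private. For coverage, note that $\mathbb E[e^{\eta\zeta}]=1/(1-\eta^2)$. With an independent copy $h_{b+1}$, exchangeability gives

$$\mathbb E[\mathrm{Err}_P(T)]\le\gamma\mu\,\mathbb E[\widetilde W]\le\gamma\,\mathbb E\Bigl[\frac{(b+1)h_{b+1}}{S+h_{b+1}}\Bigr]=\gamma.$$

We have $W_j=\min\{\widetilde W_j,2m\}$ and $\mathbb E[\widetilde W_j]\le1/\mu\le2$. So $W_j=\widetilde W_j$ for all $j$, except with probability at most $k/m\le1/k$. In that case the inequalities $\log y\le y-1$ and $-\log(1-\eta^2)\le2\eta^2$ give

$$\log\frac{\hat\mu}\mu\le\frac{\log(1/\alpha)}k+\frac1k\sum_{j=1}^k\frac{S_j-b\mu}{\mu(b+1)}+\frac1b+2\eta^2-\frac\eta k\sum_{j=1}^k\zeta_j.$$

The two random terms have expected absolute values at most $(kb)^{-1/2}$ and $\eta\sqrt{2/k}$. Also, $(\widehat U-\theta)_+\le\min\{1,\,2(\log(\hat\mu/\mu))_+\}$. Using $b\ge k/2$ and $\eta\le2/\sqrt k$, we obtain

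$$\mathbb E[(\widehat U-\theta)_+]\le\frac{2(\log(1/\alpha)+16)}{k}\le4\bigl(\log(1/\alpha)+16\bigr)\bigl(m^{-1/2}+(m\epsilon)^{-2/3}\bigr).\qquad∎$$
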